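# A short proof and a correction of the oracle property in additive isotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Mammen and Yu (2007) gives two uniform bounds for the difference between the least squares estimator of a monotone additive component and the oracle estimator that knows the other components. We show that the first bound is false as stated. We give a short, elementary proof of the second bound, with a better rate, and of corrected forms of the first. These yield the limit law that Mammen and Yu deduced from their theorem. Strict monotonicity is not needed.

## 1. Introduction

This paper concerns least squares estimation of a sum of monotone functions of different covariates. The oracle property says that each component is estimated, to first order, as if the others were known. Mammen and Yu [10, Theorem 1] express it by two uniform bounds on the difference between the least squares and oracle estimators: $o_P(n^{-1/3})$ away from the boundary, and $n^{-2/9}$, up to logarithms, on the whole interval.

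That theorem cannot be proved as printed, because its first bound is false. We give a counterexample with linear components, uniform covariates and uniform errors. The first bound becomes true after any one of three changes: a horizontal shift smaller than $n^{-1/2}$ is allowed, a logarithmic factor is added, or the supremum is moved outside the probability. We prove all three versions. We also prove the second bound, with $n^{-1/4}$ in place of $n^{-2/9}$. The limit distribution given in [10] follows unchanged.

For smoothing estimators, oracle properties are proved in Mammen, Linton and Nielsen [9] and Horowitz, Klemelä and Mammen [7]. For shape-constrained additive models, Chen and Samworth [1] prove consistency and Han and Wellner [6] prove risk bounds. On a lattice design the least squares problem splits exactly into univariate problems; see Guntuboyina and Sen [5] and, for limit laws, Ren [12]. For random designs, the only earlier argument for the oracle property that we know is that of [10]. It uses entropy bounds for a preliminary rate, localizes both estimators, expands their partial sum processes, and inverts a system of integral equations. Ren [12, Remark 2.4] observes that it starts from an unproved claim about the boundedness of the fitted components. Our Lemma 5 supplies a polylogarithmic bound, which is all we need.

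Our proof uses no entropy bounds, localized estimators or integral operators. We subtract the optimality conditions of the two estimators, as in the usual stability argument for convex projections. The errors cancel, and only products of functions of different covariates remain. These are controlled by Marshall's lemma [11] and Bernstein's inequality for rectangles. A standard comparison of interval averages then gives uniform bounds; see Yang and Barber [15] for closely related inequalities. Three observations come from [10]: centred components are orthogonal under Lebesgue measure, monotonicity turns $L_2$ bounds into pointwise bounds, and an observation that is extreme in one coordinate is not extreme in another.

Section 2 states the corrected theorem and Section 3 the counterexample. The Appendix contains the proofs.

## 2. Asymptotics for the least squares estimator

Fix $d\ge2$. We observe i.i.d. pairs $(X^i,Y^i)$, $i=1,\dots,n$, with $X^i\in[0,1]^d$ and

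$$Y^i=c+m_1(X_1^i)+\dots+m_d(X_d^i)+\varepsilon^i,\qquad \int_0^1 m_j=0. \tag{1}$$

Let $(\hat c,\hat m_1,\dots,\hat m_d)$ be any minimizer of the residual sum of squares over constants and nondecreasing functions with integral zero. The oracle estimator $(\hat c_j^{OR},\hat m_j^{OR})$ minimizes the same sum when the components $l\ne j$ are fixed at the true $m_l$. Both estimators of $m_j$ are taken to be right-continuous step functions that jump only at the points $X_j^i$, as in [10, Section 3], and are continued constantly outside the range of the data.

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We assume the following.

**(A1)** Each $m_j$ is nondecreasing and Lipschitz.

**(A2)** The density of $X^i$ is bounded away from zero and infinity on $[0,1]^d$. For some $\rho>0$ and all $j\neq l$, the density $p_{jl}$ of $(X_j^i,X_l^i)$ satisfies $|p_{jl}(x,u)-p_{jl}(x,v)|\le C|u-v|^\rho$.

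**(A3)** $E[\varepsilon^i\mid X^i]=0$ and $E[e^{\gamma|\varepsilon^i|}\mid X^i]\le C$ for some $\gamma>0$.

The assumptions of [10] imply these. In addition, (A1) admits flat parts, a case left as a conjecture there. Decreasing $\rho$ if necessary, we take $\rho\le1/2$. Write $p_j$ for the density of $X_j^i$, and $\sigma_j^2(x)=\operatorname{Var}(\varepsilon^i\mid X_j^i=x)$.

The function $\tilde m_j=\hat c_j^{OR}-c+\hat m_j^{OR}$ is the univariate isotonic regression of $m_j(X_j^i)+\varepsilon^i$ on $X_j^i$. Its limit law is classical; see Wright [14], Leurgans [8] and [10, Section 2].

*Let $0<x<1$ and $m_j'(x)>0$, and let $\sigma_j^2$ be positive and continuous at $x$. Then*

$$\Big(\frac{2np_j(x)}{\sigma_j^2(x)\,m_j'(x)}\Big)^{1/3}\big[\tilde m_j(x)-m_j(x)\big]$$

*converges in law to the slope at zero of the greatest convex minorant of $W(t)+t^2$, for a two-sided Brownian motion $W$.*

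The limit has a density (Groeneboom [4]). We use this result only for Corollary 1 and Theorem 2.

With $J_n=[n^{-1/3},1-n^{-1/3}]$, the two assertions of [10, Theorem 1] are

$$\sup_{J_n}|\hat m_j-\hat m_j^{OR}|=o_P(n^{-1/3}), \tag{2}$$

$$\sup_{[0,1]}|\hat m_j-\hat m_j^{OR}|=o_P\big(n^{-2/9}(\log n)^C\big). \tag{3}$$

To state our main result, put

$$h=n^{-1/2}/\log n,\qquad r=n^{-1/3-\rho/6}.$$

**Theorem 1.** *Assume (A1)–(A3). There is a constant $C$ such that, with probability tending to one, for every $j$,*

$$\hat m_j^{OR}(x-h)-r(\log n)^C\le\hat m_j(x)\le\hat m_j^{OR}(x+h)+r(\log n)^C\quad\text{for all }x\in[h,1-h], \tag{4}$$

$$\sup_{J_n}|\hat m_j-\hat m_j^{OR}|\le n^{-1/3}(\log n)^C,\qquad \sup_{[0,1]}|\hat m_j-\hat m_j^{OR}|\le n^{-1/4}(\log n)^C. \tag{5}$$

*Moreover, for every $\delta>0$,*

$$\sup_{x\in J_n}\Pr\big(|\hat m_j(x)-\hat m_j^{OR}(x)|>\delta n^{-1/3}\big)\to0. \tag{6}$$

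The second bound in (5) implies (3). The other three statements are the corrected forms of (2). Lemma 4 below shows that $\hat c_j^{OR}-c=o_P(n^{-1/3})$, so (6) gives Corollary 1 of [10].

**Corollary 1.** *Under (A1)–(A3), the limit theorem stated above holds with $\hat m_j$ in place of $\tilde m_j$.*

## 3. A counterexample to uniform equivalence

An isotonic fit averages the responses over each of its level sets. A typical level set contains many observations, and the errors made in estimating the other components average out. But a level set may contain a single observation, even in the middle of the interval. Then nothing is averaged, and an error of order $n^{-1/3}$ passes from one component to another.

**Theorem 2.** *Let $d=2$, $c=0$ and $m_1(x)=m_2(x)=x-1/2$. Let $X^i$ be uniform on $[0,1]^2$, and let $\varepsilon^i$ be uniform on $[-1,1]$ and independent of $X^i$. Then, for some $\delta>0$,*

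$$\liminf_{n\to\infty}\Pr\Big(\max_{j=1,2}\ \sup_{J_n}|\hat m_j-\hat m_j^{OR}|>\delta n^{-1/3}\Big)>0.$$

This model satisfies all the assumptions of [10]. Hence (2) is false, and the first bound in (5) is optimal up to the logarithmic factor. The discrepancy occurs at design points, so it is not caused by the rule of interpolation. The step of [10] that fails is identified at the end of the Appendix.

## Appendix: Proofs

### A.1. Proof of Theorem 1

We may take $c=0$. We write $A\preceq B$ if, for some $C$, with probability tending to one, $A\le(\log n)^CB$ holds simultaneously for all indices, points, intervals and functions involved.

The sample mean is denoted by $P_n$, and the integral with respect to the law of $X^i$ by $P$. Under these symbols, a function with subscript $j$ is evaluated at the $j$th coordinate. Norms $\|\cdot\|_q$ refer to Lebesgue measure. We write $V(f)$ for the total variation of $f$ extended by zero outside $[0,1]$. Thus $V(f^2)\le V(f)^2$, and $V(f)\le4\sup|f|$ for monotone $f$.

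Let $\mu$ be the isotonic regression of numbers $y^i$ on $X_j^i$. In the order of the $X_j^i$, its cumulative sums form the greatest convex minorant of those of $y$ [13, Chapter 1]. So the cumulative residuals are nonnegative and vanish at the ends of the level sets of $\mu$. Writing $A_Iy$ for the mean of the $y^i$ with $X_j^i$ in an interval $I$, we get

$$\begin{aligned}\mu(x)&\le A_Iy&&\text{if $I$ begins where the level set containing $x$ begins,}\\ \mu(x)&\ge A_Iy&&\text{if $I$ ends where that level set ends.}\end{aligned} \tag{7}$$

In particular, $\mu$ equals the mean response on each level set. If $\mu'$ is the isotonic regression of $y'$ and $s\le t$, then (7) gives

$$\mu(s)-\mu'(t)\le A_Iy-A_Iy',\qquad I=\{\mu\ge\mu(s)\}\cap\{\mu'\le\mu'(t)\}\supseteq[s,t]. \tag{8}$$

This interval contains a design point, namely the one whose step covers $s$.

**Lemma 3.** *For intervals $I\subseteq[0,1]$, functions $f,g$ of bounded variation, and $j\ne l$,*

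$$|P_n\,\varepsilon 1_I(X_j)|\preceq\sqrt{|I|/n}+1/n, \tag{9}$$

$$|(P_n-P)f(X_j)g(X_l)|\preceq\sqrt{\frac{V(f)V(g)\|f\|_1\|g\|_1}{n}}+\frac{V(f)V(g)}n. \tag{10}$$

*Proof.* For intervals with endpoints in $n^{-1}\mathbb Z$, Bernstein's inequality and a union bound give (9) and

$$|(P_n-P)1_I(X_j)1_{I'}(X_l)|\preceq\sqrt{|I||I'|/n}+1/n.$$

In particular, each grid strip of width $1/n$ contains $\preceq1$ observations. Also $\max_i|\varepsilon^i|\preceq1$. Rounding endpoints therefore extends both bounds to all intervals.

For (10), splitting into positive and negative parts lets us assume $f,g\ge0$. Then $f=\int_0^\infty1\{f>s\}\,ds$. Let $\{f>s\}$ consist of $N_f(s)$ maximal intervals, of total length $L_f(s)$. We have $\int L_f=\|f\|_1$. We also have $\int N_f\le V(f)$, since total variation is the integral of the number of level crossings. Summing over rectangles and using the Cauchy–Schwarz inequality gives

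$$|(P_n-P)1\{f(X_j)>s,\ g(X_l)>t\}|\preceq\sqrt{\frac{N_f(s)L_f(s)N_g(t)L_g(t)}n}+\frac{N_f(s)N_g(t)}n.$$

Integrate over $s$ and $t$, and apply Cauchy–Schwarz again. □

With probability tending to one, the design has two further properties:

$$P_n1_I(X_j)\ge\kappa|I|\quad\text{whenever }|I|\ge h, \tag{11}$$

$$\text{no }X^i\text{ has two coordinates outside }[3h,1-3h]. \tag{12}$$

The first follows from (10) with $f=1_I$ and $g=1$. The second fails with probability $O(nh^2)=o(1)$.

We next bound the oracle error $g_j=\tilde m_j-m_j$.

**Lemma 4.** *We have $V(g_j)\preceq1$ and $\|g_j\|_1\preceq n^{-1/3}$. Furthermore,*

$$\sup_{[t,1-t]}|g_j|\preceq(nt)^{-1/2}\qquad(h\le t\le n^{-1/3}), \tag{13}$$

$$\Big|\int g_l\Big|\preceq r,\qquad\Big|\int g_l(u)p_{jl}(x,u)\,du\Big|\preceq r\qquad(j\ne l,\ 0\le x\le1). \tag{14}$$

*Proof.* The values of $\tilde m_j$ are averages of $m_j+\varepsilon$, so $\sup|\tilde m_j|\preceq1$ and $V(g_j)\preceq1$. For $x\in[t,1-t]$, use the first line of (7) with $I$ ending at $x+t$. By (9) and (11),

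$$g_j(x)\le Ct+A_I\varepsilon\preceq(nt)^{-1/2}.$$

The lower bound is symmetric. This proves (13). Taking $t=n^{-1/3}$, and using $|g_j|\preceq1$ outside $J_n$, gives the $L_1$ bound.

For (14) we use Marshall's argument. The cumulative sums of $m_l$ are convex. If those of $m_l+\varepsilon$ lie within a distance $b$ of them, then so does their greatest convex minorant. Therefore

$$\sup_t|P_n\,g_l1\{X_l\le t\}|\le\sup_t|P_n\,\varepsilon1\{X_l\le t\}|\preceq n^{-1/2}.$$

By (10), it follows that $|\int_Ig_lp_l|\preceq n^{-1/2}$ for all intervals $I$.

Let $\phi$ be $1/p_l$ or $p_{jl}(x,\cdot)/p_l$. By (A2), $\phi$ is bounded and $\rho$-Hölder, uniformly in $x$. Approximate it by a step function on $K=\lceil n^{1/6}\rceil$ equal intervals. The approximation error and each of the $K-1$ jumps are $O(K^{-\rho})$. Hence

$$\Big|\int g_l\phi p_l\Big|\preceq K^{-\rho}n^{-1/3}+K^{1-\rho}n^{-1/2}\preceq r.\qquad\square$$

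Now distribute the fitted intercept among the components. Put $\bar m_j=\hat m_j+c_j$, where $\sum_jc_j=\hat c$ and the $c_j$ are chosen so that the differences

$$D_j=\bar m_j-\tilde m_j$$

all have the same integral. Then $\bar m_j$ is the isotonic regression of $Y-\sum_{l\ne j}\bar m_l$ on $X_j$. The next lemma is the main step.

**Lemma 5.** *We have $\|D_j\|_2\preceq r$ and $V(D_j)\preceq1$.*

*Proof.* Put $D(x)=\sum_jD_j(x_j)$. The residual of the oracle fit is $\varepsilon-g_j$, and that of the additive fit is $\varepsilon-\sum_lg_l-D$. Each of $\tilde m_j$ and $\bar m_j$ is a projection onto a convex set that contains the other. Thus

$$P_n(\varepsilon-g_j)D_j\le0\le P_n\Big(\varepsilon-\sum_lg_l-D\Big)D_j.$$

Subtracting and summing over $j$ removes the errors:

$$P_nD^2\le-\sum_{j\ne l}P_nD_jg_l. \tag{15}$$

Let $\Delta=\max_j\|D_j\|_2$ and $M=1+\max_jV(D_j)$. Both are finite. The $D_j$ have equal integrals, so the cross terms in $\int D^2$ are nonnegative, and (A2) gives $\Delta^2\le C\,PD^2$. Apply (10) to the pairs $(D_j^2,1)$, $(D_j,D_l)$ and $(D_j,g_l)$. Together with Lemma 4, this gives

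$$|(P_n-P)D^2|\preceq M\Delta n^{-1/2}+M^2/n,\qquad |P_nD_jg_l|\preceq r\Delta+(M\Delta)^{1/2}n^{-2/3}+M/n.$$

By (15), therefore,

$$\Delta^2\preceq r\Delta+(M\Delta)^{1/2}n^{-2/3}+M\Delta n^{-1/2}+M^2/n.$$

Since $r\ge n^{-5/12}$, we conclude that

$$\Delta\preceq r+M^{1/3}n^{-4/9}+Mn^{-1/2}\preceq Mr.$$

It remains to show that $M\preceq1$. For $x\in[h,1-h]$, the value $\bar m_j(x)$ lies between the Lebesgue means of $\bar m_j$ over $[x-h,x]$ and $[x,x+h]$. Hence

$$|\bar m_j(x)|\le\sup|\tilde m_j|+\Delta h^{-1/2}\preceq1+Mn^{-1/12}.$$

On a level set that misses $[h,1-h]$, the value of $\bar m_j$ is an average of terms $Y^i-\sum_{l\ne j}\bar m_l(X_l^i)$. By (12), all these $X_l^i$ lie in $[h,1-h]$. So $|\bar m_j|\preceq1+Mn^{-1/12}$ on all of $[0,1]$. By monotonicity, $M\preceq1+Mn^{-1/12}$, and thus $M\preceq1$. □

The last lemma is needed only for (6). It says that the oracle estimator is unlikely to rise appreciably very near a given point.

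**Lemma 6.** *For every $\delta>0$,*

$$\sup_{x\in J_n}\Pr\big(\tilde m_j(x+h)-\tilde m_j(x-h)>4\delta n^{-1/3}\big)\to0.$$

*Proof.* Put $\eta=\delta n^{-1/3}$ and $w=\kappa n^{-1/3}$, with $\kappa\le1$ so small that $m_j$ varies by at most $\eta$ over a distance $w$. On the event in question, either $\tilde m_j(x+h)>m_j(x)+2\eta$ or $\tilde m_j(x-h)<m_j(x)-2\eta$. We treat the first case; the second is its mirror image.

The level set containing $x+h$ begins at some $a\in(x-h,x+h]$. By (7), $A_{[a,v]}\varepsilon\ge\eta$ for all $v\in[x+h,x+w]$. For such $v$ put

$$S(v)=P_n\,\varepsilon1\{x+h<X_j\le v\}.$$

By (9), $|P_n\,\varepsilon1_{[a,x+h]}(X_j)|\preceq n^{-3/4}$. Using also (11), we find that, outside an event of vanishing probability that does not depend on $x$, the first case implies

$$\min_vS(v)\ge-n^{-7/10}\qquad\text{and}\qquad S(x+w)\ge\kappa n^{-2/3}. \tag{16}$$

Given the design, $S$ is a martingale with finitely many steps. Let $S^*$ be its value when it first falls below $-n^{-7/10}$, or its final value if it never does. Since $ES^*=0$,

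$$E(S^*)^+=E(S^*)^-\le n^{-7/10}+n^{-1}E\max_i|\varepsilon^i|=O(n^{-7/10}).$$

By Markov's inequality, (16) has probability $O(n^{-1/30})$, uniformly in $x$. □

*Proof of Theorem 1.* We have $\hat m_j(s)-\hat m_j^{OR}(t)=\bar m_j(s)-\tilde m_j(t)-\int D_j$, and $|\int D_j|\preceq r$. So it suffices to prove the theorem for $\bar m_j$ and $\tilde m_j$.

These are the isotonic regressions of $m_j+\varepsilon-z$ and $m_j+\varepsilon$, where

$$z^i=\sum_{l\ne j}f_l(X_l^i),\qquad f_l=\bar m_l-m_l=g_l+D_l.$$

Lemmas 4 and 5 give $V(f_l)\preceq1$, $\|f_l\|_1\preceq n^{-1/3}$ and $|Pf_l1_I(X_j)|\preceq r|I|$. By (10) and (11),

$$|A_Iz|\preceq r+n^{-2/3}h^{-1/2}+(nh)^{-1}\preceq r\qquad\text{for }|I|\ge h. \tag{17}$$

Now (8), with $t=s+h$ and the two fits in either order, proves (4). Statement (6) follows from (4) and Lemma 6.

By (4), (13) and the Lipschitz property of $m_j$,

$$\sup_{[2t,1-2t]}\big(|f_j|+|D_j|\big)\preceq(nt)^{-1/2}\qquad(h\le t\le n^{-1/3}). \tag{18}$$

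The choice $t=n^{-1/3}/2$ gives the first bound in (5). The choice $t=h$ gives the second bound on $[2h,1-2h]$.

For any other $x$, (8) with $s=t=x$ gives $|D_j(x)|\le|A_Iz|$ for some interval $I\ni x$. If $|I|\ge h$, use (17). Otherwise $I$ misses $[3h,1-3h]$. Then (12), and (18) with $t=h$, show that every term of the average satisfies $|z^i|\preceq n^{-1/4}$. □

### A.2. Proof of Theorem 2

Put $\lambda=n^{-1/3}$ and $T=\lceil8n^{2/3}\rceil$. Let $x_1<\dots<x_n$ be the ordered first coordinates, $e_1,\dots,e_n$ the corresponding errors, and $y_k=m_1(x_k)+e_k$. Using variables independent of the data, extend $(e_k)$ to an i.i.d. sequence indexed by $\mathbb Z$.

Call an index $k\in[n/3,2n/3]$ *isolated* if $|e_k|\le\lambda$ and each of the two walks $S_t=e_{k+1}+\dots+e_{k+t}$ and $S_t=-(e_{k-1}+\dots+e_{k-t})$ satisfies

$$S_t>2\lambda t\quad(1\le t\le T),\qquad S_t>-\lambda t\quad(t>T). \tag{19}$$

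Let $N$ be the number of isolated indices.

*Step 1: $\liminf\Pr(N\ge1)>0$.* We use a form of the cycle lemma of Dvoretzky and Motzkin [2]: if $T$ numbers, each at most $1$, have sum $s>0$, then at least $s$ of their cyclic shifts have only positive partial sums. To see this, extend the numbers periodically and let $Z_t$ be the partial sums. The sequence $\min_{u\ge t}Z_u$ rises by $s$ over a period. It rises from $t$ to $t+1$ only if $Z_u>Z_t$ for all $u>t$, and then by at most $1$.

Apply this to the increments of $S_t-2\lambda t$. By exchangeability, the first condition in (19) has probability at least

$$T^{-1}E(S_T-2\lambda T)^+\ge\kappa T^{-1/2}.$$

The last inequality follows from the central limit theorem, since $\lambda^2T\to8$. Next, $\exp\{-2\lambda(S_t+\lambda t)\}$ is a positive supermartingale. Under the first condition it is below $1/2$ at time $T$, so its conditional probability of reaching $1$ later is at most $1/2$. Thus (19) has probability at least $\kappa T^{-1/2}$. Each $k\in[n/3,2n/3]$ is therefore isolated with probability at least $\kappa\lambda/T$, which gives $EN\ge\kappa$.

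Two isolated indices $k<k'$ satisfy $k'-k>T$. Indeed, $k'=k+1$ would give $e_{k'}>2\lambda$, and $2\le k'-k\le T$ would make $e_{k+1}+\dots+e_{k'-1}$ both positive and negative.

Put $q=\lfloor T/2\rfloor$. Let $B_k$ be the event that $|e_k|\le\lambda$ and both walks from $k$ stay positive for $q$ steps. Isolation of $k$ implies $B_k$, and $B_k,B_{k'}$ are independent when $k'-k>T$. By Sparre Andersen's theorem [3, Chapter XII], a walk with a continuous symmetric step distribution stays positive for $q$ steps with probability $\binom{2q}{q}4^{-q}\le q^{-1/2}$. So $\Pr(B_k)\le\lambda/q\le C/n$, and $EN^2\le C$. The claim follows from $\Pr(N\ge1)\ge(EN)^2/EN^2$.

*Step 2: the oracle interpolates an isolated observation.* With probability tending to one, $\max_k|x_k-k/n|\le\lambda/2$. The mean of $x_{k+1},\dots,x_{k+t}$ always exceeds $x_k$. On this event, for $t>T$, it does so by at least $t/(2n)-\lambda\ge3\lambda$. The corresponding bounds hold to the left. For isolated $k$, (19) and $|e_k|\le\lambda$ then give

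$$\frac{y_{k+1}+\dots+y_{k+t}}t>y_k+\lambda,\qquad\frac{y_{k-1}+\dots+y_{k-t}}t<y_k-\lambda \tag{20}$$

whenever the indices lie in $\{1,\dots,n\}$.

So the isotonic fit to $y_{k+1},\dots,y_n$ starts above $y_k+\lambda$, and the fit to $y_1,\dots,y_{k-1}$ ends below $y_k-\lambda$. Joining them with $y_k$ gives a monotone sequence, which must be the fit to all the data. Hence $\tilde m_1(x_k)=y_k$, and both neighbouring fitted values differ from $y_k$ by more than $\lambda$.

*Step 3: a consequence of uniform closeness.* Let $i$ be the observation whose rank is the smallest isolated index, with $i=1$ if $N=0$. Put $U=X_2^i$. The choice of $i$ is independent of the second coordinates, so $U$ is uniform. In particular, $U\in J_n$ with probability tending to one.

Fix $\delta<1/2$, and let $G$ be the event that $\sup_{J_n}|\hat m_j-\hat m_j^{OR}|\le\delta\lambda$ for $j=1,2$. Work on $G\cap\{N\ge1\}$, discarding events of vanishing probability. By Step 2, observation $i$ is alone in its level set for $\hat m_1$ as well as for $\tilde m_1$. Both fits therefore have residual zero there:

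$$\varepsilon^i-g_1(X_1^i)=0=\varepsilon^i-g_1(X_1^i)-g_2(U)-D_1(X_1^i)-D_2(U).$$

Since $D_j=\hat m_j-\hat m_j^{OR}+\int D_j$ and $|\int D_j|\preceq r$, this forces $|g_2(U)|\le3\delta\lambda$. Consequently,

$$\Pr(G^c)\ge\Pr(N\ge1)-\Pr\big(|g_2(U)|\le3\delta\lambda\big)-o(1).$$

By Step 1, the theorem follows for small $\delta$ once we show that $g_2(U)/\lambda$ has a continuous limit law.

*Step 4: the law of $g_2(U)$.* Replace $X_2^i$ by a fresh uniform variable, keep all the errors, and let $\tilde m_2'$ be the resulting oracle fit. Conditioning on the first coordinates and the sequence $(e_k)$ shows that $\tilde m_2'$ has the law of $\tilde m_2$ and is independent of $U$. By the univariate limit theorem of Section 2 and dominated convergence, $[\tilde m_2'(U)-m_2(U)]/\lambda$ has a continuous limit law.

The responses are bounded and only one observation has moved. By (11), the averages of the two samples over any interval of length at least $h$ differ by at most $C/(nh)=o(\lambda)$. Inequality (8) remains valid when each average is taken in its own sample. So, with probability tending to one,

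$$\tilde m_2'(U-h)-o(\lambda)\le\tilde m_2(U)\le\tilde m_2'(U+h)+o(\lambda).$$

Lemma 6 and independence now give $\tilde m_2(U)-\tilde m_2'(U)=o_P(\lambda)$. Hence $g_2(U)/\lambda$ has the same continuous limit law. □

**Remark.** Display (21) of [10], stated there without proof, asserts that $\hat m_j^{OR,+}-\hat m_j^{OR,-}=o_P(n^{-1/3})$ uniformly. These are max–min averages over intervals forced to extend a short distance to the right, respectively to the left, of $x$. At an isolated $x_k$, our inequalities (20) make the first at least $y_k+\lambda/2$ and the second at most $y_k-\lambda/2$. So that assertion fails in the model of Theorem 2.
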